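# Tight Approximation Ratios of Gradient-Based Link Recommendation for Total Biharmonic Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The total biharmonic distance is a measure of the robustness of a network. Zhou and Zhang reduce it by repeatedly adding the missing edge of largest gradient. An approximate version of this rule scales to millions of nodes, but they give no bound comparing its output with the optimum. We determine the worst-case performance of the rule on connected unweighted graphs with $n$ nodes, for every budget $k\le n$, when all missing edges are candidates. The final value is within a factor $O(n/k)$ of the optimum, and the decrease is an $\Omega((k/n)^{2/5})$ fraction of the best decrease. Both bounds are tight on trees, and both persist if the gradient is maximized only up to a constant factor. We also improve the lower bound on the submodularity ratio from $(\lambda_2/n)^5$ to $\frac1{36}(\lambda_2/n)^{1/5}$, where $\lambda_2$ is the algebraic connectivity, and show that the exponent $1/5$ is best possible. The results extend, with other exponents, to the total $p$-harmonic distance for every fixed positive integer $p$, including the Kirchhoff index.

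## 1 Introduction

Distances built from the graph Laplacian take all paths between two nodes into account. The best known are the resistance distance [2] and the biharmonic distance [3], which are the first two of the $p$-harmonic distances [4]. Their totals over all node pairs describe a network as a whole. The total resistance is the Kirchhoff index, and the total biharmonic distance governs the response of second-order consensus to noise [5].

It is therefore natural to lower these totals by adding $k$ edges. Zhou and Zhang [1] study this problem for the biharmonic distance. Their algorithm DeterDiff adds the edge of largest marginal decrease in each round. Its guarantee rests on the bound $(\lambda_2/n)^5$ for the submodularity ratio, which is of order $n^{-15}$ on a path. Their algorithms DeterGrad and ApproxFast use the gradient instead, which turns each round into a farthest-pair search. The same idea has been applied to the Kirchhoff index [6].

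The analysis of ApproxFast compares the gradient of each chosen edge with the largest gradient. It does not compare the resulting graph with the best possible one. We ask how much is lost by following the gradient, and answer this up to constant factors.

Our contributions concern connected unweighted graphs in which every missing edge is a candidate.

- We prove approximation guarantees for the gradient rule, both for the final value and for the decrease. To our knowledge these are the first. For fixed $p$, the ratio for the final value is a constant whenever the Laplacian eigenvalue $\lambda_{2k+1}$ is bounded below. The main tool bounds, in terms of this one eigenvalue, the factor by which $k$ new edges can multiply the number of spanning trees.
- We construct trees on which the exact gradient rule matches these guarantees, for every budget and however ties are broken.
- We determine the order of the smallest possible submodularity ratio.

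For $k\le n$ and a fixed positive integer $p$, the worst cases have the following exact orders.

| Quantity | Kirchhoff index | Total biharmonic | Total $p$-harmonic |
|---|---|---|---|
| Final value of the rule / optimal value | $(n/k)^{1/2}$ | $n/k$ | $(n/k)^{p/2}$ |
| Decrease by the rule / optimal decrease | $(k/n)^{1/3}$ | $(k/n)^{2/5}$ | $(k/n)^{p/(2p+1)}$ |
| Submodularity ratio | $n^{-1/3}$ | $n^{-3/5}$ | $n^{-(2p-1)/(2p+1)}$ |

## 2 Preliminaries

### 2.1 Notations

Throughout, $p\ge1$ is a fixed integer and $\kappa=1/(2p+1)$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $p$. We write $e_u$ for a standard basis vector, $b_{uv}=e_u-e_v$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Norms are Euclidean for vectors and spectral for matrices.

For $A\succeq0$, $g\neq0$ and an integer $j\ge0$, Jensen's inequality gives

$$g^\top A^jg\ \ge\ \|g\|^2\big(g^\top Ag/\|g\|^2\big)^j. \tag{1}$$

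By Cauchy–Schwarz,

$$\|\Pi g\|^2\ge\|g\|^2/2\quad\text{if } g \text{ has at most } n/2 \text{ nonzero entries.} \tag{2}$$

### 2.2 Graph and Related Matrices

Let $G=(V,E)$ be a connected simple unweighted graph with $n$ nodes and $m$ edges. Let $Q$ be its set of missing edges, and let $G_T=(V,E\cup T)$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $Y=L^\dagger$. The *energy* of a vector $g$ is $g^\top Lg$.

Put $\tau_i=1/\lambda_{i+1}$ for $i<n$ and $\tau_i=0$ for $i\ge n$. The nonzero $\tau_i$ lie in $[1/n,n^2]$. Eigenvalue interlacing gives

$$\tau_{i+|T|}(G)\le\tau_i(G_T)\le\tau_i(G). \tag{3}$$

The resistance $R_{uv}=b_{uv}^\top Yb_{uv}$ is a metric and is at most $1$ on edges [2]. The potential $Yb_{uv}$ has mean zero and energy $R_{uv}$. Its extreme values are attained at $u$ and $v$ and differ by $R_{uv}$. Consequently,

$$\|Yb_e\|^2\le\min\{n,\tau_1\}\quad\text{for } e\in E. \tag{4}$$

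### 2.3 Harmonic Distances and Related Metrics

**Definition 2.1** ([1, 4]). The squared $p$-harmonic distance between $u$ and $v$ is $b_{uv}^\top Y^pb_{uv}$. Its sum over unordered pairs, the total $p$-harmonic distance, equals $n\Phi(G)$, where
$$\Phi(G)=\operatorname{Tr}Y^p=\sum\nolimits_i\tau_i^p .$$

The case $p=1$ is the Kirchhoff index, and $p=2$ is the total biharmonic distance. The factor $n$ cancels in every ratio, so we work with $\Phi$.

**Definition 2.2** ([1]). The *gradient* of a node pair $e$ is $c(e)=b_e^\top Y^{p+1}b_e$.

The derivative of $\Phi$ with respect to the weight of $e$ is $-p\,c(e)$. The function $\sqrt c$ is a Euclidean metric on $V$.

## 3 Problem Formulation

This section relates the gradient to the marginal decrease, states the problem, and determines the submodularity ratio.

### 3.1 Gradient and Marginal Decrease

Write $\Delta(e)=\Phi(G)-\Phi(G_{\{e\}})$.

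**Lemma 3.1.** If $0\preceq X\preceq Y$, then
$$\operatorname{Tr}Y^{p-1}(Y-X)\le\operatorname{Tr}Y^p-\operatorname{Tr}X^p\le p\operatorname{Tr}Y^{p-1}(Y-X).$$
In particular, adding $e$ with weight $w$ lowers $\Phi$ by at least $c(e)/(w^{-1}+R_e)$, and by at most $p$ times this amount.

*Proof.* If $v$ is a unit eigenvector of $X$ with eigenvalue $x$, then (1) gives $v^\top Y^{p-1}v\ge x^{p-1}$. Hence $\operatorname{Tr}Y^{p-1}X\ge\operatorname{Tr}X^p$, which is the left inequality.

If $v$ is a unit eigenvector of $Y$ with eigenvalue $y$, then
$$v^\top X^pv\ge(v^\top Xv)^p\ge y^p-py^{p-1}(y-v^\top Xv).$$
Summing over an eigenbasis gives the right inequality. For one edge, the Sherman–Morrison formula gives $Y-X=Yb_eb_e^\top Y/(w^{-1}+R_e)$. ∎

Thus the gradient overrates edges of large resistance. The next two lemmas limit this effect in unweighted graphs. The first is a discrete form of Agmon's inequality.

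**Lemma 3.2.** If a vector $g$ has an entry $a>0$ and a nonpositive entry, then $a^4\le4\|g\|^2\,g^\top Lg$.

*Proof.* Let $h=\max\{g,0\}$, and take a simple path between the two nodes. Summing over its edges $xy$ and using Cauchy–Schwarz,
$$a^2\le\sum|h_x-h_y|(h_x+h_y)\le (g^\top Lg)^{1/2}\cdot2\|g\|. \qquad∎$$

**Lemma 3.3.** Let $\psi(c)=c/(1+8c^\kappa)$. Then $\Delta(e)\ge\psi(c(e))$ for every $e\in Q$.

*Proof.* Lemma 3.2 applies to one of $\pm Yb_e$ with $a\ge R_e/2$, and gives $\|Yb_e\|^2\ge R_e^3/64$. Applying (1) to $g=Y^{1/2}b_e$ yields

$$c(e)\ge R_e\big(\|Yb_e\|^2/R_e\big)^p. \tag{5}$$

Hence $c(e)\ge R_e^{2p+1}/64^p$, so $R_e\le8c(e)^\kappa$. Now use Lemma 3.1. ∎

The function $\psi$ is increasing, and $\psi(\eta c)\ge\eta\psi(c)$ for $0<\eta\le1$.

### 3.2 Problem Statement

**Problem 1** ([1], for $p=2$). Given $G$ and $1\le k\le|Q|$, find $T\subseteq Q$ with $|T|=k$ that minimizes $\Phi(G_T)$.

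Let $T^*$ be an optimal set, and put $\Phi^*=\Phi(G_{T^*})$ and $\nu=\max\{1,n/k\}$. We study the following procedure, where $0<\eta\le1$.

> **Algorithm 1: the $\eta$-gradient rule.** Set $G_0=G$. For $t=0,\dots,k-1$, let $c_t$ be the largest gradient of a missing edge of $G_t$. Obtain $G_{t+1}$ by adding any missing edge whose gradient in $G_t$ is at least $\eta c_t$.

For $p=2$ and $\eta=1$ this is DeterGrad. The case $\eta=1-\epsilon$ is the per-round guarantee stated for ApproxFast in [1].

We write $\Phi_t=\Phi(G_t)$, so that $\Phi_0\ge\dots\ge\Phi_k\ge\Phi^*$. We also write $R_t$ for the resistance, in $G_t$, of the edge chosen in round $t$.

### 3.3 Properties of Objective Function

Let $f(T)=\Phi(G)-\Phi(G_T)$.

**Definition 3.4** ([7, 8]). The *submodularity ratio* is the largest $\gamma$ such that, for all $S,T\subseteq Q$,
$$\sum\nolimits_{e\in T\setminus S}\big(f(S\cup\{e\})-f(S)\big)\ge\gamma\,\big(f(S\cup T)-f(S)\big).$$

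**Theorem 3.5.** Let $\Lambda=\tau_1^{p-1}\min\{n,\tau_1\}$. Then
$$\gamma\ge\frac1{2p(1+8\Lambda^\kappa)}=\Omega\big(n^{-(2p-1)/(2p+1)}\big).$$
For the total biharmonic distance, $\gamma\ge\frac1{36}(\lambda_2/n)^{1/5}$.

*Proof.* Adding $S$ does not increase $\Lambda$, so we may take $S=\emptyset$. Let $D=\sum_{e\in T}b_eb_e^\top$ and $X=(L+D)^\dagger$. Then
$$Y-X=XDY=YDX=XDX+XDYDX\succeq XDX .$$
It follows that $Y-X\preceq XDY+YDX-XDX$.

Put $x_e=Y^{(p-1)/2}Xb_e$ and $y_e=Y^{(p+1)/2}b_e$. Then $\|y_e\|^2=c(e)$. Since $e$ is an edge of $G_T$, inequality (4) in that graph gives $\|x_e\|^2\le\Lambda$. By Lemma 3.1,
$$f(T)\le p\sum_{e\in T}\big(2x_e^\top y_e-\|x_e\|^2\big)\le2p\sum_{e\in T}\min\big\{c(e),\sqrt{\Lambda c(e)}\big\}.$$

For every $c>0$ we have $\min\{c,\sqrt{\Lambda c}\}\le(1+8\Lambda^\kappa)\psi(c)$. This is immediate for $c\le\Lambda$. For $c>\Lambda$ it holds because $c^{-1/2}(1+8c^\kappa)$ is decreasing. Lemma 3.3 now gives the first bound.

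The other statements follow from $\Lambda\le n^{2p-1}$ and, for $p=2$, from $\max\{1,\Lambda\}\le n/\lambda_2$. ∎

**Theorem 3.6.** For all sufficiently large $n$, there is a graph on $n$ nodes with $\lambda_2=\Theta(n^{-2})$ and $\gamma=O(n^{-(2p-1)/(2p+1)})$. In particular, for $p=2$ the exponent $1/5$ cannot be lowered.

*Proof.* Let $\ell=\lceil n^{(2p-1)\kappa}\rceil=o(n)$. Take a cycle on the residues modulo $4\ell$. Use the remaining nodes to form two pendant paths, attached at $\ell$ and $-\ell$, each with at least $n/3$ nodes. Name the cycle nodes $u=2\ell$, $w=0$ and $v_\pm=\pm1$, and let $T=\{uv_+,uv_-\}$.

*Each edge alone gains little.* The vector $b_{uw}$ is odd under the reflection that fixes the two pendant paths. On odd vectors the least eigenvalue of $L$ is $4\sin^2(\pi/(4\ell))\ge\ell^{-2}$. Since $R_{uw}=\ell$, we get $c(uw)\le\ell^{2p+1}$.

By (4), $c(wv_\pm)\le n^{2p-1}\le\ell^{2p+1}$. The triangle inequalities give $c(uv_\pm)\le4\ell^{2p+1}$ and $R_{uv_\pm}\ge\ell-1$. Hence $\Delta(uv_\pm)\le4p\ell^{2p}$.

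*The two edges together gain much more.* Their Laplacian dominates that of an edge $v_+v_-$ of weight $1/2$. Since $R_{v_+v_-}\le2$, Lemma 3.1 gives $f(T)\ge c(v_+v_-)/4$.

Let $g=Yb_{v_+v_-}$, whose entries lie in $[-2,2]$. The current on the long arc of the cycle is $1/(2\ell)$. So $g$ is constant on each pendant path, and the two constants differ by $1$. On one of these paths $|g|\ge1/2$, and therefore $\|g\|^2=\Theta(n)$.

The electrical flow with demands $g$ carries at least $i/2$ on the $i$th edge from the free end of that path. Thus $g^\top Yg=\Omega(n^3)$, which also shows that $\tau_1=\Theta(n^2)$. By (1),
$$c(v_+v_-)=g^\top Y^{p-1}g=\Omega(n^{2p-1})=\Omega(\ell^{2p+1}).$$
Hence $\gamma=O(1/\ell)$. ∎

## 4 Approximation Guarantees

We first show that a large gradient exists whenever the current graph is far from optimal. Together with Lemma 3.3, this settles the decrease. The final value needs more, namely a bound on the resistances $R_t$ over the whole run.

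### 4.1 Size of the Largest Gradient

**Lemma 4.1.** For $0\le t<k$,

$$\Phi_t^{1+1/p}\le(\Phi^*)^{1/p}(\Phi_t+kc_t), \tag{6}$$
$$\Phi_t-\Phi^*\le pkc_t, \tag{7}$$
$$\Phi_t-\Phi^*\le k+k(\nu c_t)^{p/(p+1)}. \tag{8}$$

*Proof.* In this proof $L$, $Y$ and $\tau_i$ refer to $G_t$. Let $v_1,\dots,v_{n-1}$ be corresponding orthonormal eigenvectors. Let $L'$ be the Laplacian of $G_t\cup T^*$, and put $\mu_i=v_i^\top L'v_i$.

Jensen's inequality gives $\sum_i\mu_i^{-p}\le\Phi(G_t\cup T^*)\le\Phi^*$. Also,
$$\sum\nolimits_i\tau_i^{p+1}\mu_i=\operatorname{Tr}Y^{p+1}L'\le\Phi_t+kc_t .$$
By Hölder's inequality, $\Phi_t\le(\Phi_t+kc_t)^{p/(p+1)}(\Phi^*)^{1/(p+1)}$. This is (6), and the weighted AM–GM inequality turns it into (7).

The gradients of the fewer than $n^2/2$ missing edges sum to
$$\operatorname{Tr}Y^{p+1}(n\Pi-L)=\sum\nolimits_{i<n}\tau_i^p(n\tau_i-1).$$
All terms are nonnegative, so $\sum_{\tau_i\ge2/n}\tau_i^{p+1}\le nc_t$.

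By (3), $\Phi_t-\Phi^*\le\sum_{i\le k}\tau_i^p$. The terms with $\tau_i<2/n$ contribute at most $k$. By Hölder's inequality, the others contribute at most $k(nc_t/k)^{p/(p+1)}$. This proves (8). ∎

### 4.2 Guarantee for the Decrease

**Theorem 4.2.** The $\eta$-gradient rule satisfies
$$\Phi_0-\Phi_k\ \ge\ \frac{\eta}{36p}\,\nu^{-p/(2p+1)}\,(\Phi_0-\Phi^*).$$
The bound with $\eta=1$ also holds for the rule that maximizes the marginal decrease in each round.

*Proof.* We claim that $\psi(c_t)\ge(\Phi_t-\Phi^*)/(18pk\nu^{p\kappa})$.

If $c_t\le\nu^p$, then $\psi(c_t)\ge c_t/(9\nu^{p\kappa})$, and the claim follows from (7). Otherwise, write $c_t=\nu^px$ with $x>1$. The definition of $\psi$ and (8) give
$$\psi(c_t)\ge\tfrac19\nu^{p-p\kappa}x^{1-\kappa},\qquad \Phi_t-\Phi^*\le2k\nu^px^{p/(p+1)} .$$
The claim follows because $1-\kappa\ge p/(p+1)$.

By Lemma 3.3, either rule gains at least $\eta\psi(c_t)$ in round $t$. Put $y=\eta/(18p\nu^{p\kappa})$. Each round multiplies $\Phi_t-\Phi^*$ by at most $1-y/k$. The fraction gained after $k$ rounds is at least $1-e^{-y}\ge y/2$. ∎

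### 4.3 Resistances of the Inserted Edges

Put $\sigma=\sqrt{\tau_{2k}(G)}$, which equals $\lambda_{2k+1}^{-1/2}$ when $2k<n$. A single $R_t$ can far exceed $\sigma$: on a path, $R_0$ can be $n-1$ while $\sigma=O(n/k)$. The geometric mean, however, is $O(1+\sigma)$.

**Lemma 4.3.** There is an absolute constant $C_0$ such that every sequence of $k$ edge insertions satisfies
$$\prod\nolimits_{t<k}(1+R_t)\le\big(C_0(1+\sigma)\big)^k .$$

By the matrix-tree theorem, the left side is the factor by which the number of spanning trees grows.

*Proof.* Let $\rho=46(1+\sigma)$. Let $Z$ be a maximal set of nodes whose pairwise resistances in $G$ are at least $\rho$.

*Step 1: $|Z|<4k$.* Suppose that $|Z|\ge4k$. For $z\in Z$, let $h_z$ equal $1$ at $z$, equal $0$ on the rest of $Z$, and be harmonic elsewhere. These vectors are nonnegative and sum to $\mathbf 1$.

The Schur complement of $L$ onto $Z$ is the Laplacian of a weighted graph on $Z$ with the same resistances [16]. Call its weights $w_{zz'}$. The energy of $h_z$ is the weighted degree of $z$ in that graph. Foster's theorem [15] states that $\sum_{\{z,z'\}}w_{zz'}R_{zz'}=|Z|-1$. The energies therefore sum to less than $2|Z|/\rho$, so at least $2k+1$ of them are at most $4/\rho$.

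For these nodes $z$, put $g_z=\max\{h_z-\frac12,0\}$. The $g_z$ have disjoint supports, maximum $\frac12$, and energy at most $4/\rho$. Lemma 3.2 gives
$$\frac{g_z^\top Lg_z}{\|g_z\|^2}\le64\,(g_z^\top Lg_z)^2\le\frac{1024}{\rho^2}.$$
An edge meets at most two supports, so the Rayleigh quotient on the span of the $g_z$ is at most $2048/\rho^2$. Hence $\sigma^2=1/\lambda_{2k+1}\ge\rho^2/2048>\sigma^2$, a contradiction.

*Step 2: an auxiliary tree.* Assign each node of $G$ to a nearest member of $Z$. By maximality, that member is at resistance less than $\rho$. Adjacent nodes are assigned to members at resistance at most $2\rho+1\le3\rho$. Since $G$ is connected, $Z$ is spanned by a tree whose edges are node pairs of resistance at most $3\rho$.

Attach every endpoint of an inserted edge that is not in $Z$ to its assigned member. The resulting tree has fewer than $6k$ edges, each of resistance at most $3\rho$ in $G$.

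*Step 3: a determinant bound.* Let the columns of $U$ be the vectors $b_e$ of the inserted edges, and let the columns of $U_0$ be those of the auxiliary tree. Then $U=U_0A$, where each column of $A$ is the signed incidence vector of a tree path. Such a network matrix is totally unimodular, meaning that all its minors are $0$ or $\pm1$ [17, §19.3].

The matrix $K=U_0^\top YU_0/(3\rho)$ is a Gram matrix of vectors of length at most $1$. All its minors therefore have absolute value at most $1$. The matrix determinant lemma on $\mathbf 1^\perp$ and the Cauchy–Binet formula give
$$\prod_{t<k}(1+R_t)=\det(I+U^\top YU)=\sum_S(3\rho)^{|S|}\sum_{J,J'}\det A_{J,S}\,\det K_{J,J'}\,\det A_{J',S}.$$
Here $S$ ranges over sets of inserted edges, and $J,J'$ range over sets of $|S|$ tree edges. The sum is at most $2^k(3\rho)^k4^{6k}$. ∎

### 4.4 Guarantee for the Final Value

Let $\bar R=k\big/\sum_{t<k}(1+R_t)^{-1}$ be the harmonic mean of the numbers $1+R_t$. It is at most their geometric mean, so Lemma 4.3 gives

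$$\bar R\le C_0(1+\sigma). \tag{9}$$

**Theorem 4.4.** The $\eta$-gradient rule satisfies $\Phi_k/\Phi^*\le(1+p\bar R/\eta)^p$. Moreover, with $\nu/0=\infty$,
$$\frac{\Phi_k}{\Phi^*}=O\Big(\eta^{-p}\big(1+\min\{\sigma,\nu/\sigma\}\big)^p\Big)=O\big(\eta^{-p}\nu^{p/2}\big).$$

*Proof.* By the convexity of $x^{-1/p}$ and Lemma 3.1,

$$\Phi_{t+1}^{-1/p}-\Phi_t^{-1/p}\ \ge\ \frac{\Phi_t-\Phi_{t+1}}{p\,\Phi_t^{1+1/p}}\ \ge\ \frac{\eta\,c_t}{p(1+R_t)\Phi_t^{1+1/p}} . \tag{10}$$

Put $x_t=(\Phi^*/\Phi_t)^{1/p}\in(0,1]$. Inequality (6) says that $kc_t\ge\Phi_t(1/x_t-1)$. Substituting this into (10) gives
$$x_{t+1}-x_t\ge\frac{\eta(1-x_t)}{pk(1+R_t)} .$$
With $y=\eta/(p\bar R)$, it follows that $x_k\ge1-e^{-y}\ge y/(1+y)$. This is the first bound. By (9), the ratio is $O(\eta^{-p}(1+\sigma)^p)$, which suffices when $\sigma\le1$.

Now let $\sigma>1$. By (3), $\Phi^*\ge k\sigma^{2p}\ge k$. We may assume that $\Phi_k>4\Phi^*$. Then $\Phi_t-\Phi^*-k\ge\Phi_t/2$ in every round, so (8) gives
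$$c_t\ge\nu^{-1}\big(\Phi_t/(2k)\big)^{1+1/p}.$$
Summing (10) over all rounds and using (9), we obtain
$$\Phi_k\le2k\big(2p\nu\bar R/\eta\big)^p=O\big(k(\nu\sigma/\eta)^p\big)=O\big(\eta^{-p}(\nu/\sigma)^p\big)\,\Phi^* .$$
Finally, $\min\{\sigma,\nu/\sigma\}\le\sqrt\nu$. ∎

The first bound can be evaluated after a run, without knowing the optimum. For the total biharmonic distance, with $2k<n$ and constant $\eta$, the second bound reads
$$\Phi_k/\Phi^*=O\Big(1+\min\big\{1/\lambda_{2k+1},\ (n/k)^2\lambda_{2k+1}\big\}\Big)=O(n/k).$$

### 4.5 Pruning the Candidates

Any constant $\eta$ gives the same orders, so a simple pruning step can replace the convex hull used in [1].

**Lemma 4.5.** Let $x$ be a node of minimum degree. At most $2m+n$ missing edges touch $x$ or a neighbor of $x$. One of them has at least a quarter of the largest gradient of a missing edge.

*Proof.* The degree of $x$ is at most $2m/n$, which gives the count. If a best missing edge $uv$ is not on this list, then both $xu$ and $xv$ are. Now use $\sqrt{c(uv)}\le\sqrt{c(xu)}+\sqrt{c(xv)}$. ∎

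## 5 Worst-Case Instances

We now show that the dependence on $n/k$ in Theorems 4.2 and 4.4 is tight for the exact gradient rule. When $n/k$ is bounded, both guarantees are constants, so it is enough to treat large $n/k$.

### 5.1 Setup

Fix a root $o$. Delete its row and column from $L$, invert, and pad with zeros to obtain a matrix $M$. We use the following standard facts.

- $Y=\Pi M\Pi$ and $0\le M_{xy}\le M_{xx}=R_{xo}$.
- $M$ is block diagonal over the components of $G-o$.
- On a tree hanging from $o$, the entry $M_{xy}$ is the depth of the lowest common ancestor of $x$ and $y$.

In particular,

$$b_{uv}^\top M^{p+1}b_{uv}\le(M^{p+1})_{uu}+(M^{p+1})_{vv}, \tag{11}$$

with equality unless $u$ and $v$ lie in the same component of $G-o$.

**Lemma 5.1.** Suppose that $\|M\|\le\theta$, and that $(M^a\mathbf 1)_x\le\xi\theta^a$ for all nodes $x$ and all integers $a\ge0$. Then, for $j\ge1$,
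$$|(Y^j)_{xy}-(M^j)_{xy}|\le2^{j+1}\xi^2\theta^j/n .$$

*Proof.* Expand the $j+1$ factors $\Pi$ in $Y^j=\Pi M\Pi\cdots M\Pi$. Apart from $M^j$, each term has an $(x,y)$ entry of the form
$$\pm\frac{(M^a\mathbf 1)_x(M^{a'}\mathbf 1)_y}{n}\prod_i\frac{\mathbf 1^\top M^{a_i}\mathbf 1}{n},\qquad a+a'+\sum_ia_i=j .$$
Each of these is at most $\xi^2\theta^j/n$ in absolute value. ∎

### 5.2 Tightness for the Decrease

In the first instance, long bare paths draw the rule away from the useful edges.

**Theorem 5.2.** For every $k\ge1$, and for $n/k$ above a constant depending on $p$, there is a tree on $n$ nodes on which every run of the exact gradient rule has
$$\Phi_0-\Phi_k=O\big((k/n)^{p/(2p+1)}\big)\,(\Phi_0-\Phi^*).$$

*Proof.* Let $s=\lfloor n/(8k)\rfloor$ and $\ell=\lceil Cs^{p\kappa}\rceil$, where $C\ge2$ is a constant chosen below. For large $n/k$ we have $\ell^2\le s$. Attach to $o$ the centers of $k$ stars with $s$ leaves each, and $2k$ pendant paths with $\ell$ nodes each. These use at most $n/2$ nodes. Make all remaining nodes leaves at $o$. Let $P$ be the set of the $2k\ell$ path nodes.

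*The optimum.* Join one leaf $x$ of each star to $o$, one star at a time. At each insertion $R_{xo}=2$, and (2) gives $\|Yb_{xo}\|^2=\|\Pi Me_x\|^2\ge s/2$. By (5) and Lemma 3.1, each insertion gains $\Omega(s^p)$. Thus $\Phi_0-\Phi^*=\Omega(ks^p)$.

*The rule stays inside $P$.* Suppose that all edges added so far have both ends in $P$. The block of $M$ on $P$ can only have decreased in the semidefinite order. It therefore has norm at most $\ell^2$ and diagonal entries at most $\ell$. For $x\in P$ and $a\ge1$,
$$(M^a\mathbf 1)_x\le\sqrt{|P|\,(M^{2a})_{xx}}\le\sqrt{2k}\,\ell^{2a}.$$
All other rows of $M$ sum to at most $s+2$. So Lemma 5.1 applies with $\theta=s+2$ and $\xi=\sqrt{2k}$. We obtain a number $\delta=O(s^p)$, independent of $C$ and of the round, such that
$$|c(e)-b_e^\top M^{p+1}b_e|\le\delta\ \text{ for all pairs } e,\qquad (M^{p+1})_{uu}\le\delta\ \text{ for } u\notin P .$$

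Let $x$ be the free end of an untouched path. Then $M_{xx}=\ell$ and $(M^2)_{xx}\ge\ell^3/3$. By (1),
$$W:=(M^{p+1})_{xx}\ge\ell^{2p+1}/3^p .$$
Choose $C$ so that $W>3\delta$.

Before each round, at least two paths are untouched. Given a pair $uv$ with $u\notin P$, let $x$ be the free end of an untouched path that does not contain $v$. Then $xv$ is a missing edge, and (11) gives
$$c(xv)\ge W+(M^{p+1})_{vv}-\delta>(M^{p+1})_{vv}+2\delta\ge c(uv).$$
Hence the next edge $e$ also has both ends in $P$.

*Each round gains little.* Comparison with a pair of untouched free ends shows that $c(e)\ge2W-\delta\ge2\delta$. On the other hand, $c(e)\le\ell^{2p}R_e+\delta$. Therefore $c(e)\le2\ell^{2p}R_e$, and Lemma 3.1 gives $\Delta(e)\le2p\ell^{2p}$. The total gain is $O(k\ell^{2p})=O(ks^{p-p\kappa})$. ∎

### 5.3 Tightness for the Final Value

In the second instance, the rule finds the heavy parts of the graph but attaches its edges far beyond them.

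**Theorem 5.3.** For every $k\ge1$, and for $n/k$ above a constant depending on $p$, there is a tree on $n$ nodes on which every run of the exact gradient rule has
$$\Phi_k/\Phi^*=\Omega\big((n/k)^{p/2}\big).$$

*Proof.* Let $\varepsilon>0$ be a small constant depending on $p$. The implied constants in Steps 1 and 2 do not depend on $\varepsilon$. Let $\ell$ be the largest even integer with $\ell^2\le\varepsilon n/k$, and take $n/k$ large enough that $\ell\ge1/\varepsilon$.

An *arm* is a path of $2\ell$ nodes hanging from $o$, with $\ell^2$ leaves attached to its node at depth $\ell$. We call that node the *hub*, and the node at depth $2\ell$ the *tip*. The tree has $k$ arms, which use at most $n/2$ nodes. All remaining nodes are leaves at $o$.

Let $j=\max\{1,\lfloor k/2\rfloor\}$. For $k\ge2$, we show by induction that each of the first $j$ rounds joins the tips of two untouched arms. For $k=1$, we show that the tip is joined to a node of depth at most $\ell/2$.

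*Step 1: the approximate position of the chosen edge.* Under the induction hypothesis, each component of $G_t-o$ has $O(\ell^2)$ nodes, and all entries of $M$ are at most $2\ell$. The row sums of $M$ are thus $O(\ell^3)$. Lemma 5.1 with $\xi=1$ gives

$$(Y^i)_{xy}=(M^i)_{xy}+O(\varepsilon\ell^{3i-2})\qquad(i=p,\ p+1). \tag{12}$$

On an untouched arm, put $s_x=\min\{1,\operatorname{depth}(x)/\ell\}$. The block of $M$ on this arm is $\ell ss^\top+N$. Here $N$ is the direct sum of the identity on the leaves of the hub and a matrix with entries in $[0,2\ell]$ on the path. The row sums of $N$ are $O(\ell^2)$, and $\ell^2\le\|s\|^2\le\ell^2+2\ell$. Expanding the powers gives

$$(M^{p+1})_{xy}=\ell^{3p+1}\big(s_xs_y+O(\varepsilon)\big),\qquad s_xs_y\ell^{3p-2}\le(M^p)_{xy}=O(\ell^{3p-2}). \tag{13}$$

Next consider two arms whose tips have been joined. Split vectors into even and odd parts under the exchange of these arms. On even vectors, $M$ acts as on an untouched arm. On odd vectors, it acts as on an arm whose tip is tied to $o$ by a resistance $1/2$, and that matrix has entries at most $\ell/2+2$. Every node $x$ of the two arms therefore satisfies
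$$(M^{p+1})_{xx}\le\tfrac12\big(1+2^{-p-1}+O(\varepsilon)\big)\ell^{3p+1}\le\big(\tfrac58+O(\varepsilon)\big)\ell^{3p+1}.$$

Let $k\ge2$, so that at least two arms are untouched. By (11)–(13), nodes $u,v$ in different untouched arms have
$$c(uv)/\ell^{3p+1}=s_u^2+s_v^2+O(\varepsilon).$$
For all other pairs this quotient is at most $13/8+O(\varepsilon)$. So the chosen edge $uv$ joins two untouched arms, with $s_u,s_v\ge1/2$.

If $k=1$, set $s_x=0$ outside the arm. The quotient is then $(s_u-s_v)^2+O(\varepsilon)$. The chosen edge can be labeled so that $s_u\ge1/2$ and $s_v=O(\varepsilon)$.

*Step 2: the chosen node is the tip.* Fix $v$. Call a node $x$ of the arm containing $u$ *outer* if $s_x\ge1/2$. For outer $y$, we have $(M^p)_{vy}=0$ if $v$ lies outside this arm. Otherwise $k=1$, and $(M^p)_{vy}=O(\varepsilon\ell^{3p-2})$ because row $v$ of $M$ has entries at most $\ell s_v$. By (12) and (13), for all outer $x$ and $y$, the number $(Y^pb_{xv})_y$ is positive and of order $\ell^{3p-2}$.

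Let $x'$ be a child of an outer node $x$, and let $S$ be the node set of the subtree rooted at $x'$. Then $Yb_{x'x}=\Pi\mathbf 1_S$, so
$$c(x'v)-c(xv)=\mathbf 1_S^\top Y^p(b_{x'v}+b_{xv})=\Theta\big(|S|\,\ell^{3p-2}\big)>0 .$$
The gradient thus increases with every step away from $o$. A step from the hub to one of its leaves has $|S|=1$, whereas the step toward the tip has $|S|=\ell$. For small $\varepsilon$, the tip is therefore the unique outer node that maximizes $c(\cdot\,v)$.

The tip is not adjacent to $v$, so $u$ is the tip. For $k\ge2$, the same argument applies to $v$. This completes the induction.

*Step 3: the remaining budget is too small.* On each arm, take the vector that equals $1$ on the hub and its leaves, decreases linearly to $0$ at depths $\ell/2$ and $3\ell/2$, and vanishes elsewhere. In $G_j$ it has energy $4/\ell$ and squared norm at least $\ell^2$. The $k$ supports are disjoint and nonadjacent.

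By (2), every $g$ in the span of these vectors has energy at most $8\ell^{-3}\|\Pi g\|^2$. Hence $\tau_k(G_j)\ge\ell^3/8$. Only $k-j$ further edges are added, so (3) gives $\tau_j(G_k)\ge\ell^3/8$. Since $j\ge k/3$, we get $\Phi_k=\Omega(k\ell^{3p})$.

Now join every hub directly to $o$ instead. The block of $M$ on each arm then has trace $O(\ell^2)$. Since $Y=\Pi M\Pi$,
$$\Phi^*\le\operatorname{Tr}M^p\le n+O(k\ell^{2p})=O(k\ell^{2p}).$$
The ratio is $\Omega(\ell^p)=\Omega((n/k)^{p/2})$. ∎

## 6 Related Work

**Optimization via Edge Addition.** The closest works are [1] and [6], which propose the gradient rule for the total biharmonic distance and the Kirchhoff index. The exact formula for $\Delta(e)$ when $p=2$ is also in [1]. Minimizing the Kirchhoff index by adding edges is NP-hard [13]. For that objective, [11] reports unbounded ratios for the final value under greedy augmentation. The algorithm of [12] uses up to $2(1+\epsilon)k$ edges to reach $2(1+1/\epsilon)$ times the optimum for $k$ edges, plus $n(n-1)$. Our results concern the gradient rule with exactly $k$ edges, and give matching bounds in both $n$ and $k$.

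**Submodularity Ratios.** The ratio was introduced by Das and Kempe [7], and Bian et al. [8] combined it with curvature. Zhou and Zhang [1] proved $\gamma\ge(\lambda_2/n)^5$ for $p=2$. Achterberg and Kooij [9] showed that a ratio of the same name can be $O(1/n)$ for the Kirchhoff index. Their ratio compares two marginal gains of a single edge, so their result is consistent with the order $n^{-1/3}$ found here.

**Optimal Design and Spectral Tools.** Inequality (6) is a form of the classical efficiency bound for Kiefer's design criteria [14]. For greedy Bayesian regression, which corresponds to $p=1$, Mussmann [10] analyzes the reciprocal of the objective in terms of the largest leverage score. The first bound of Theorem 4.4 is an argument of this type. In a graph the leverage score is a resistance and can equal $n-1$, and Lemma 4.3 lets us replace it by $O(1+\sigma)$. Bounding higher eigenvalues by disjointly supported vectors is a standard technique [18].

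## 7 Conclusion

We determined the worst-case loss from recommending links by their gradient in connected unweighted graphs. For the total biharmonic distance and $k\le n$, the rule loses a factor $\Theta(n/k)$ in the final value and $\Theta((n/k)^{2/5})$ in the decrease. The loss in the final value is controlled by the resistances of the chosen edges, and it is bounded when $\lambda_{2k+1}$ is bounded below. We also showed that the smallest submodularity ratio has order $n^{-3/5}$.

We have not optimized the constants, and the one in Lemma 4.3 is large. The instances of Section 5 concern the gradient rule only: they do not show that Theorem 4.2 is tight for DeterDiff, or that Problem 1 is hard to approximate. A natural next step is to find the tight ratios of the gradient rule when only a prescribed set of links may be recommended.
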